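# On the bilinearity rank and the order isomorphisms of a field of proper cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field of proper cones $p\mapsto K_p$ on an $n$-dimensional manifold defines an order: $p$ precedes $q$ if a curve with velocities in the cones leads from $p$ to $q$. Suppose that the field is locally Lipschitz and that no $K_p$ has a bilinear complementarity relation given by a matrix of rank one. We show that a homeomorphism between two such manifolds that preserves the order locally, in both directions, is a $C^{1,\alpha}$ diffeomorphism for every $\alpha<1$, and that its derivative maps cones onto cones. The cones need not be smooth, strictly convex, or isomorphic to one another. This extends the smoothness theorem of Hawking, King, and McCarthy for smooth fields of Lorentz cones. The statement fails for $\alpha=1$, for merely continuous fields, and for constant fields with a rank-one relation. We also show that a locally compact group acting continuously and effectively by such homeomorphisms on a connected manifold is a Lie group of dimension at most $2n+\beta(K_p)$ for every $p$, where $\beta$ is the bilinearity rank.

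## 1 Introduction

Let $K$ be a proper cone in $R^n$ with dual $K^*$. A matrix $L$ is *Lyapunov-like* on $K$ if
$$x\in K,\ s\in K^*,\ \langle x,s\rangle=0\ \Rightarrow\ \langle Lx,s\rangle=0 .$$
These matrices are the transposes of the bilinear complementarity relations of Rudolf, Noyan, Papp, and Alizadeh [17]. They form a space $LL(K)$, whose dimension $\beta(K)$ is the *bilinearity rank*. Using a theorem of Schneider and Vidyasagar [18], Gowda and Tao [6] observed that
$$LL(K)=Lie(Aut(K)).\tag{1}$$
Thus the bilinear relations count the linear symmetries of the order defined by $K$. We ask whether they still control the symmetries when the cone varies from point to point and the maps are not even assumed to be differentiable.

A *cone field* on a smooth $n$-dimensional manifold $M$ (for instance, an open set in $R^n$) assigns to each point $p$ a proper cone $K_p$ in the tangent space. It is *Lipschitz* if, in charts, the intersection of $K_p$ with the closed unit ball is locally Lipschitz in $p$ for the Hausdorff distance. A Lipschitz curve $\gamma$ is *admissible* if $\gamma'(t)\in K_{\gamma(t)}$ almost everywhere. For an open set $U$, we write $p\le_U q$ if an admissible curve in $U$ leads from $p$ to $q$. An *order isomorphism* is a homeomorphism $f:M\to M'$ such that
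$$p\le_U q\ \Leftrightarrow\ f(p)\le_{f(U)}f(q)\qquad\text{for all open }U\subseteq M\text{ and }p,q\in U.$$
By subdividing curves, one sees that this is a local condition. A field is *strongly causal* if every point has arbitrarily small neighborhoods $U$ such that admissible curves with both ends in $U$ stay in $U$. When both fields are strongly causal, it suffices to check the condition for $U=M$.

Such orders have been studied in several settings.

(a) For a constant cone with no half-line as a direct summand, order isomorphisms of the whole space are affine. This is Alexandrov's theorem [1]; see also Zeeman [19] and Lemmens, van Gaans, and van Imhoff [10].

(b) On smaller domains there can be nonlinear order isomorphisms. Mori and Šemrl [14] determined them for the cone of positive operators on a complex Hilbert space.

(c) For smooth fields of Lorentz cones with $n\ge3$, order isomorphisms are smooth and conformal. This goes back to Hawking, King, and McCarthy [7] and was sharpened by Malament [11]. See [2] for a related result on a symmetric space.

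(d) General cone fields occur in dynamical systems [4] and in causality theory, where Minguzzi [12] has studied them in low regularity.

The arguments in (a) and (b) need a constant cone, and those in (c) need smooth null geodesics. We know of no earlier differentiability theorem for general cone fields.

Adapting a term used in [10], we call a proper cone *engaged* if it has no Lyapunov-like matrix of rank one. By Lemma 1, every irreducible proper cone of dimension greater than one is engaged. For Lipschitz fields of engaged cones, we prove the following.

- Every order isomorphism $f$ is a $C^{1,\alpha}$ diffeomorphism for all $\alpha<1$, and $Df(p)K_p=K'_{f(p)}$ (Theorem 2). So the topology and the local order determine the $C^1$ structure and every cone of the field.
- If both fields are locally of the form $K_p=A(p)K$ with $A$ smooth, then $f$ is smooth (Theorem 3).
- On a connected manifold, a locally compact group acting continuously and effectively by order automorphisms is a Lie group of dimension at most $2n+\beta(K_p)$, for every $p$. This applies to the full automorphism group if $M$ is compact or the field is strongly causal (Theorem 4).

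The idea of locating a point by the boundaries of the cones issuing from other points comes from [7]. The averaging in Lemma 3 is a classical device for functional equations, and the iteration in Theorem 2 is the usual compactness method of elliptic regularity. The main new steps are Lemma 2(c), which replaces null geodesics, and the Lipschitz estimate of Lemma 4.

## 2 Some preliminaries

We write $B(p,r)$ for an open Euclidean ball and $C$ for constants that may change from line to line. Given a proper cone $K$, fix a unit vector $e$ in its interior and put
$$S:=\{s\in K^*:\langle e,s\rangle=1\},\qquad \lambda(x):=\min_{s\in S}\langle x,s\rangle=\max\{t:x-te\in K\}.$$
The function $\lambda$ is concave and positively homogeneous, and $\lambda(x+te)=\lambda(x)+t$.

A nonzero $x\in\partial K$ is *regular* if exactly one $s\in S$ is orthogonal to it. We call this $s$ the *normal* at $x$; it is an extreme vector of $K^*$. For $n\geq2$, Theorems 25.5 and 25.6 of [16], applied to $-\lambda$, give the following facts. Regular vectors are dense in $\partial K$, and the normal depends continuously on them. For any $x\in\partial K$, including $x=0$, the set $S\cap x^\perp$ is the closed convex hull of the limits of normals at regular vectors tending to $x$.

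Consequently the normals generate $K^*$ as a closed convex cone. Also, $L$ is Lyapunov-like as soon as $\langle Lx,s\rangle=0$ for every regular $x$ and its normal $s$.

**Lemma 1** *A proper cone $K$ is engaged if and only if it has no half-line as a direct summand. In that case:*

*(i) For each normal $s$, the other normals span $R^n$.*

*(ii) For each $\nu\ne0$, the normals at regular vectors $x$ with $\langle x,\nu\rangle\neq0$ span $R^n$.*

*(iii) For each normal $s$, there are normals $s_1,\dots,s_{n-1}$ such that $s,s_1,\dots,s_{n-1}$ is a basis and $s_1+\dots+s_{n-1}\in\operatorname{int}K^*$.*

**Proof.** By (1), the projection onto a half-line summand is Lyapunov-like, and it has rank one. Assume from now on that there is no such summand.

If the normals other than $s$ lie in a hyperplane $H$, then $K^*=R_+s\oplus(K^*\cap H)$, and $K$ splits in the same way. This proves (i).

Let $s$ be the normal at $x$, with $s$ not proportional to $\nu$. Since $s^\perp$ is the tangent hyperplane of $\partial K$ at $x$, no neighborhood of $x$ in $\partial K$ lies in $\nu^\perp$. Hence $s$ is a limit of normals at regular vectors outside $\nu^\perp$. At most one normal is proportional to $\nu$, so (ii) follows from (i). If $v\nu^T$ is Lyapunov-like and $\nu\neq0$, then $\langle x,\nu\rangle\langle v,s\rangle=0$ for all regular $x$, and (ii) gives $v=0$. Thus $K$ is engaged.

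For (iii), write $s=\sum_1^n c_js_j$ in a basis of normals different from $s$. As $s$ is extreme, some coefficient, say $c_n$, is negative. Then $s,s_1,\dots,s_{n-1}$ is a basis, and
$$\sum_{j<n}(c_j+1)s_j=s+|c_n|s_n+\sum_{j<n}s_j\in\operatorname{int}K^*.$$
A large multiple of $\sum_{j<n}s_j$ dominates the left side, so it too is interior. □

An extreme ray outside the span of the other extreme rays would be a direct summand. So Alexandrov's theorem ([1]; [10], Theorem 1.1) takes the following form.

**Alexandrov's theorem.** *Let $K,K'$ be proper cones in $R^n$ with $K$ engaged. A bijection $A$ of $R^n$ satisfying $q-p\in K\Leftrightarrow A(q)-A(p)\in K'$ is affine.*

## 3 Lyapunov-like maps

Let $LL_2(K)$ be the space of symmetric bilinear maps $a:R^n\times R^n\to R^n$ with $a(u,\cdot)\in LL(K)$ for all $u$, and let $\beta_2(K)$ be its dimension. Let $\mathcal P(K)$ be the space of maps
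$$z\mapsto v+Lz+a(z,z),\qquad v\in R^n,\ L\in LL(K),\ a\in LL_2(K).$$
Its dimension is $n+\beta(K)+\beta_2(K)$. Quadratic vector fields of this kind are familiar from the theory of tube domains [8]. They also arise from a nonlinear form of the Lyapunov-like condition.

**Theorem 1** *For every proper cone, $\beta_2(K)\le n$. Suppose that $K$ is engaged and that $\xi$ is a continuous map from an open ball to $R^n$ with*
$$\langle \xi(q)-\xi(p),s\rangle=0\quad\text{whenever } q-p\text{ is regular with normal }s .$$
*Then $\xi\in\mathcal P(K)$.*

**Proof.** Let $F(x)=\log\int_{K^*}e^{-\langle x,s\rangle}ds$ on $\operatorname{int}K$. Its Hessian is positive definite, and $F(gx)=F(x)-\log|\det g|$ for $g\in Aut(K)$ ([3], Section I.3). By (1), $DF(x)[Lx]=-\operatorname{tr}L$ for $L\in LL(K)$. Take $L=a(u,\cdot)$ with $a\in LL_2(K)$, differentiate in $x$ along $z$, and then put $u=x$. This gives
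$$D^2F(x)[a(x,x),z]=-DF(x)[a(z,x)]=\operatorname{tr}a(z,\cdot).\tag{2}$$
So $a$ is determined by one linear functional, and $\beta_2(K)\le n$.

Now let $K$ be engaged, and let $c$ be a symmetric trilinear map with every $c(u,v,\cdot)$ in $LL(K)$. We claim that $c=0$. By (2),
$$D^2F(x)[c(u,x,x),z]=\operatorname{tr}c(u,z,\cdot).\tag{3}$$
Fix $x\in\operatorname{int}K$ and use the inner product $(\cdot,\cdot)=D^2F(x)$. By (3), $G:=c(x,x,\cdot)$ is self-adjoint. Put $T=-\frac12D^3F(x)$. Homogeneity and differentiation of (3) give, respectively,
$$T(x,w,z)=(w,z),\qquad T(Gu,w,z)=(c(x,u,w),z).$$
The last expression is symmetric in $u,w$. So $T(u,w,\cdot)=0$ when $u,w$ lie in different eigenspaces of $G$. If $P$ is the spectral projection for an eigenvalue $\mu$, it follows that $T(Px,w,z)=T(x,Pw,z)=(Pw,z)$. Hence $c(x,Px,\cdot)=\mu P$.

For $\mu\neq0$ we conclude that $P\in LL(K)$. Letting $t\to\infty$ in $e^{-tP}$ and $e^{t(P-I)}$ shows that $I-P$ and $P$ map $K$ into $K$. Every extreme vector $y$ of $K$ is therefore an eigenvector of each such $P$, and so of $G$. (This is the situation of the Schur-type results in [6].) Since $x$ was arbitrary, polarization gives $c(u,v,y)\in Ry$ for all $u,v$. The Lyapunov-like matrix $c(u,y,\cdot)$ thus has rank at most one, so it vanishes. Extreme vectors span $R^n$, and the claim follows.

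If $\xi$ is smooth, the hypothesis gives $\langle D\xi(p)x,s\rangle=0$ for regular $x$, so $D\xi(p)\in LL(K)$. By the claim, $D^3\xi=0$, and $\xi\in\mathcal P(K)$. In general, the mollifications of $\xi$ satisfy the hypothesis on smaller balls, and we pass to the limit in the finite dimensional space $\mathcal P(K)$. □

**Remark.** If $K$ is engaged and the matrices in $LL(K)$ have a common basis of eigenvectors, then $\beta_2(K)=0$. Indeed, $a(y,\cdot)$ has range in $Ry$ for each vector $y$ of this basis.

## 4 The gauge of a cone field

Consider a Lipschitz cone field near the origin of a chart, and let $K=K_0$, with $e$ as above. Choose a closed ball about $0$ on which every $K_p$ contains a fixed ball about $e$ and lies in a fixed proper cone. Extend the field from this closed ball to $R^n$ by nearest-point projection. The functions $\lambda_p(x)=\max\{t:x-te\in K_p\}$ are then uniformly Lipschitz in $x$, and
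$$|\lambda_p(x)-\lambda_q(x)|\le\kappa|p-q||x|$$
for some $\kappa$.

Write $\le$ for the order of the extended field. An admissible curve from $p$ to $q$ has length at most $C|q-p|$. Hence, for any sufficiently small neighborhood $U$ of $0$, the relations $\le$ and $\le_U$ agree near $0$. We define the *gauge*
$$\rho(p,q):=\sup\{t:p\le q-te\}.$$
Clearly $\rho(p,q+te)=\rho(p,q)+t$, and $\rho(p,q)>0\Rightarrow p\le q\Rightarrow\rho(p,q)\ge0$.

**Lemma 2** *The following hold for points in a fixed bounded set.*

*(a) $|\rho(p,q)-\lambda_p(q-p)|\le C|q-p|^2$.*

*(b) $\rho$ is Lipschitz, and $|\rho(p+v,q+v)-\rho(p,q)|\le C|v||q-p|$.*

*(c) Let $x$ be a regular vector of $K$ with normal $s$. For every $\eta>0$ there is $\sigma\in(0,1)$ such that*
$$|\rho(p_2,p_2+y_2)-\rho(p_1,p_1+y_1)-\langle y_2-y_1,s\rangle|\le\eta|y_2-y_1|+Cr|p_2-p_1|$$
*whenever $|p_1|,|p_2|,r\le\sigma$ and $y_1,y_2\in B(rx,r\sigma)$. Here $C$ does not depend on $\eta$.*

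**Proof.** We first note that a Lipschitz curve $\gamma$ on $[0,1]$, of length $\ell$ below a fixed bound, satisfies
$$\lambda_\gamma(\gamma')\ge-\delta|\gamma'|\ \text{ a.e.}\quad\Rightarrow\quad\rho(\gamma(0),\gamma(1))\ge-C\delta\ell.\tag{4}$$
Indeed, let $u'=(\delta+\kappa u)|\gamma'|$ with $u(0)=0$. Then $\gamma+ue$ is admissible and $u(1)\le C\delta\ell$.

(a) Applying (4) to the segment from $p$ to $q-\lambda_p(q-p)e$ gives the lower bound for $\rho$. In the supremum defining $\rho$ we may therefore assume $|t|\le C|q-p|$. An admissible curve $\gamma$ from $p$ to $q-te$ then has length at most $C|q-p|$, so $\lambda_p(\gamma')\ge-C|q-p||\gamma'|$. By Jensen's inequality, $\lambda_p(q-p)-t\ge-C|q-p|^2$.

(b) Applying (4) to $\gamma+v$, with $\delta=\kappa|v|$, and using symmetry gives the translation estimate. Put $\rho_p(y)=\rho(p,p+y)$. For $t<\rho_p(y)$, concatenation of curves gives $\rho_p(y+w)\ge t+\rho_{p+y-te}(w)$. By (a),
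$$\rho_p(y+w)-\rho_p(y)\ge\lambda_0(w)-C(|p|+|y|+|w|)|w|.\tag{5}$$
Hence $\rho_p$ is Lipschitz, uniformly in $p$, and (b) follows.

(c) Applying (4) to the dilated curve $p+(1+\mu)(\gamma-p)$ gives
$$\rho_p((1+\mu)y)\ge(1+\mu)\rho_p(y)-C|\mu||y|^2\qquad(|\mu|\le1/2).$$
Together with (5), this shows that wherever $g=\nabla\rho_p(y)$ exists,
$$|\langle g,y\rangle-\rho_p(y)|\le C|y|^2,\qquad\langle g,w\rangle\ge\lambda_0(w)-C(|p|+|y|)|w|\quad\text{for all }w.$$
Let $p\to0$, $r\to0$, and $y/r\to x$. Every limit $g$ of these bounded gradients satisfies $\langle g,\cdot\rangle\ge\lambda_0$, so it lies in $S$. By (a), it also satisfies $\langle g,x\rangle=0$. Thus $g=s$. For small $\sigma$, the function $\rho_p-\langle\cdot,s\rangle$ is therefore $\eta$-Lipschitz on $B(rx,r\sigma)$. The change of base point is estimated by (b). □

Since $\rho$ is continuous, $\{\rho>0\}$ is the interior of the relation $\le$, and $\{\rho\ge0\}$ is its closure. Let $f$ be an order isomorphism with $f(0)=0$, and let $\rho'$ be the gauge of the target. Then, for $p,q$ near $0$,
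$$\operatorname{sign}\rho(p,q)=\operatorname{sign}\rho'(f(p),f(q)).\tag{6}$$
One neighborhood works for all order isomorphisms that are uniformly close to $f$ on a fixed ball about $0$.

The next lemma passes from approximate bilinear relations for a field to exact ones for a single cone.

**Lemma 3** *Let $K$ be engaged, let $p_k\to0$ and $r_k\downarrow0$, and put $\rho_k(z,\bar z)=\rho(p_k+r_kz,\,p_k+r_k\bar z)/r_k$. Let $\xi_k$ be uniformly bounded continuous maps from an open ball $B$ to $R^n$. Suppose that, along any subsequence,*
$$\langle\xi_k(\bar z_k)-\xi_k(z_k),s\rangle\to0\tag{7}$$
*whenever $\rho_k(z_k,\bar z_k)=0$, $z_k\to z\in B$, $\bar z_k\to\bar z\in B$, and $\bar z-z$ is regular with normal $s$. Then a subsequence of $\xi_k$ converges locally uniformly to an element of $\mathcal P(K)$.*

**Proof.** Let $z_k\to z\in B$, and let $s$ be the normal at $x$. By Lemma 1(i), $s=\sum c_js_j$, where $s_j\ne s$ is the normal at some $x_j$. Scale $x$ and the $x_j$ so that $z+x$ and $a_j:=z+x+x_j$ lie in $B$. Choose $w\perp s$ with $b_j:=\langle w,s_j\rangle\ne0$ for all $j$. For $0\le t\le\sigma$, set
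$$\gamma_k(t)=z+x+tw-\rho_k(z_k,z+x+tw)e,\qquad\tau_{jk}(t)=\rho_k(\gamma_k(t),a_j).$$
Then $\rho_k(z_k,\gamma_k(t))=0$ and $\rho_k(\gamma_k(t),a_j-\tau_{jk}(t)e)=0$.

Write $o(1)$ for errors that vanish, uniformly in $t$, when first $k\to\infty$ and then $\sigma\to0$. By Lemma 2, $\gamma_k(0)\to z+x$ and $\tau_{jk}(0)\to0$ as $k\to\infty$. By the same lemma, almost everywhere,
$$\gamma_k'=w+o(1),\qquad\tau_{jk}'=-b_j+o(1).$$
Put $\phi_{jk}(\tau)=\langle\xi_k(a_j-\tau e),s_j\rangle$. Two applications of (7) give
$$\langle\xi_k(z_k),s\rangle=\sum_jc_j\langle\xi_k(\gamma_k(t)),s_j\rangle+o(1)=\sum_jc_j\phi_{jk}(\tau_{jk}(t))+o(1).$$
Average over $t\in[0,\sigma]$ and change variables. As the $\phi_{jk}$ are uniformly bounded,
$$\langle\xi_k(z_k),s\rangle=\sum_j\frac{c_j}{\sigma}\int_0^\sigma\phi_{jk}(-b_jt)\,dt+o(1).$$
The sum on the right does not involve $z_k$. Since the normals span $R^n$, we get $\xi_k(z_k)-\xi_k(z)\to0$. The same holds along any subsequence, so the $\xi_k$ are equicontinuous at every point of $B$.

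Let $\xi$ be a locally uniform limit of a subsequence. If $\bar z-z$ is regular, apply (7) with $z_k=z$ and $\bar z_k=\bar z-\rho_k(z,\bar z)e$. This shows that $\xi$ satisfies the hypothesis of Theorem 1. □

## 5 The differentiability of order isomorphisms

We come to the main result.

**Theorem 2** *Let $M$ and $M'$ carry Lipschitz fields of engaged cones, and let $f:M\to M'$ be an order isomorphism. Then $f$ and $f^{-1}$ are locally of class $C^{1,\alpha}$ for every $\alpha\in(0,1)$, and $Df(p)K_p=K'_{f(p)}$ for every $p$.*

We work in charts with $f(0)=0$ and write $K=K_0$, $K'=K'_0$. The first task is a Lipschitz bound.

**Lemma 4** *The map $f$ is Lipschitz near $0$.*

**Proof of the Lemma.** Put $d_\varepsilon(p)=f(p+\varepsilon e)-f(p)$. We first find many points where $|d_\varepsilon|=O(\varepsilon)$, and then carry this bound to every point.

*Step 1: Choice of constants.* Choose regular vectors $x_1,\dots,x_n$ of $K'$ whose normals $s_i$ form a basis. For each $i$, choose regular vectors $x_{ij}$, $1\le j<n$, whose normals $s_{ij}$ are related to $s_i$ as in Lemma 1(iii). The vectors $s^*=\sum_is_i$ and $\sum_js_{ij}$ are interior to the dual of $K'$. So there are $c>0$ and a conic neighborhood $N$ of $K'\setminus\{0\}$ such that, for $d\in N\cup\{0\}$,
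$$\langle d,s^*\rangle\ge c|d|,\qquad\max_i\langle d,s_i\rangle\ge c|d|,\qquad\max_j\langle d,s_{ij}\rangle\ge c|d|\ \text{ for each }i.\tag{8}$$
By Lemma 2(a) and (b), there is a ball $U$ about $0$ on which (6) holds and
$$\rho(p,q)\ge0\Rightarrow f(q)-f(p)\in N\cup\{0\},\qquad\rho(p,q)=0\Rightarrow\rho(p+\varepsilon e,q+2\varepsilon e)>0.$$
In particular, (8) applies to $d_\varepsilon(p)$.

Fix a small $\eta$, and then a $\sigma$ that works in Lemma 2(c) for $\rho'$ and all the chosen vectors. Next fix $\omega$ small compared with $\sigma$. Finally, fix $r\le\omega$ so small that the target points used below, all within $Cr$ of $0$, have preimages in $\frac12U$. The constants $C$ will not depend on these four numbers. We let $\varepsilon$ be any sufficiently small positive number.

*Step 2: Comparison of two points.* Let $x$ be one of the chosen vectors, with normal $s$. Suppose that $\rho(p,q)=0$ and $f(q)-f(p)\in B(rx,r\sigma/2)$. By (6),
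$$\rho'(f(p),f(q))=0<\rho'(f(p)+d_\varepsilon(p),\,f(q)+d_{2\varepsilon}(q)).$$
By uniform continuity of $f$, Lemma 2(c) applies to these two pairs for small $\varepsilon$. As we may assume $\eta+Cr\le c/2$, it gives
$$\langle d_\varepsilon(p),s\rangle\le C|d_{2\varepsilon}(q)|+\tfrac c2|d_\varepsilon(p)|.\tag{9}$$

*Step 3: Good points.* Choose $\zeta>0$ so that $f$ varies by at most $\omega r$ on segments of length $\zeta$ starting in $\frac12U$. For $z_0\in\frac12U$, the sum of
$$\langle d_{4\varepsilon}(z_0+4k\varepsilon e),s^*\rangle,\qquad0\le k<\lfloor\zeta/(4\varepsilon)\rfloor,$$
telescopes and is bounded. By (8), there is a point $z$ with
$$|f(z)-f(z_0)|\le\omega r,\qquad|d_{4\varepsilon}(z)|\le\Lambda\varepsilon,\tag{10}$$
where $\Lambda$ does not depend on $z_0$ or $\varepsilon$.

*Step 4: Reaching an arbitrary point.* Let $|f(p)|\le r$ and fix $i$. By (10), there are points $z_1,\dots,z_{n-1}$ with
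$$|f(z_j)-f(p)-r(x_i+x_{ij})|\le\omega r,\qquad|d_{4\varepsilon}(z_j)|\le\Lambda\varepsilon.$$
For $|y|\le\sigma/4$, put $q(y)=f^{-1}(f(p)+r(x_i+y))$. Lemma 2(a) and (c) give
$$r^{-1}\rho'(f(p),f(q(y)))=\langle y,s_i\rangle+E_0(y),\qquad r^{-1}\rho'(f(q(y)),f(z_j))=-\langle y,s_{ij}\rangle+E_j(y),$$
with continuous errors bounded by $C(\eta\sigma+\omega)$. The $n$ linear forms here are independent. Since $\eta$ and $\omega/\sigma$ are small, Brouwer's fixed point theorem gives a $y$ at which all $n$ expressions vanish.

For this $q=q(y)$, we have $\rho(p,q)=0$ and $\rho(q,z_j)=0$ for all $j$. Apply (9), with $2\varepsilon$ in place of $\varepsilon$, to the pairs $(q,z_j)$. The last inequality in (8) then gives $|d_{2\varepsilon}(q)|\le C\Lambda\varepsilon$. Applying (9) to $(p,q)$ gives
$$\langle d_\varepsilon(p),s_i\rangle\le C\Lambda\varepsilon+\tfrac c2|d_\varepsilon(p)|.$$
This holds for every $i$. By (8), $|d_\varepsilon(p)|\le C\Lambda\varepsilon$.

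*Step 5: Other directions.* Let $p,q$ be near $0$, and let $\varepsilon$ be a large fixed multiple of $|q-p|$. By Lemma 2(a), $\rho(p-\varepsilon e,q)\ge0$ and $\rho(q,p+\varepsilon e)\ge0$. So (8) applies to $f(q)-f(p-\varepsilon e)$ and to $f(p+\varepsilon e)-f(q)$. Their sum is $d_{2\varepsilon}(p-\varepsilon e)$, and pairing with $s^*$ shows that both are $O(\varepsilon)$. Hence $|f(q)-f(p)|=O(|q-p|)$. □

**Remark.** The continuity of $f$ and $f^{-1}$ was used only at fixed scales, the smallest being $\omega r$. Consequently, the order automorphisms that are sufficiently close to the identity on a fixed ball have a common Lipschitz constant on a fixed smaller ball.

**Proof of the Theorem.** By Lemma 4, applied to $f$ and $f^{-1}$, the map $f$ is bi-Lipschitz near $0$.

Let $p_k\to0$ and $r_k\downarrow0$. A subsequence of the maps
$$z\mapsto\big(f(p_k+r_kz)-f(p_k)\big)/r_k\tag{11}$$
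converges locally uniformly to a bi-Lipschitz map $A$ of $R^n$. Its image is closed, and open by invariance of domain, so $A$ is onto. By (6), Lemma 2(a), and continuity, $\bar z-z\in K\Leftrightarrow A(\bar z)-A(z)\in K'$. By Alexandrov's theorem, $A$ is linear and $AK=K'$.

Write $\operatorname{osc}$ for the diameter of the image. Fix $\alpha\in(0,1)$. A polynomial map of degree at most two that is bounded by $1$ on $B(0,1)$ has oscillation at most $C_n\theta$ on $B(0,\theta)$. Choose $\theta\in(0,1)$ with $C_n\theta<\theta^\alpha$. For unit vectors $w$, consider the uniformly bounded difference quotients
$$\xi(p)=\big(f(p+\varepsilon w)-f(p)\big)/\varepsilon .$$
We claim that there is $r_0>0$ such that
$$\operatorname*{osc}_{B(p,\theta r)}\xi\le\theta^\alpha\operatorname*{osc}_{B(p,r)}\xi+\frac r{r_0}\qquad\text{whenever }|p|,r\le r_0\text{ and }\varepsilon\le r_0r.\tag{12}$$

Suppose not. Then there are $p_k\to0$, $r_k\downarrow0$, and quotients $\xi_k$ with $\varepsilon_k/r_k\to0$ such that, with $m_k=\operatorname{osc}_{B(p_k,r_k)}\xi_k$,
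$$\operatorname*{osc}_{B(p_k,\theta r_k)}\xi_k>\theta^\alpha m_k,\qquad r_k/m_k\to0.\tag{13}$$
Assume that the maps (11) converge to $A$. On $B(0,1)$, put
$$\tilde\xi_k(z)=\big(\xi_k(p_k+r_kz)-\xi_k(p_k)\big)/m_k.$$

We check (7) for $A^{-1}\tilde\xi_k$. Let $P,Q\in B(p_k,r_k)$ depend on $k$, with $\rho(P,Q)=0$ and $(Q-P)/r_k\to x$, where $x$ is regular with normal $s$. By Lemma 2(b),
$$t:=\rho(P+\varepsilon_kw_k,Q+\varepsilon_kw_k)=O(\varepsilon_kr_k).$$
The gauge vanishes at $(P+\varepsilon_kw_k,\,Q+\varepsilon_kw_k-te)$. Since $f$ and $\rho'$ are Lipschitz, (6) gives
$$\rho'(f(P),f(Q))=0,\qquad\rho'\big(f(P)+\varepsilon_k\xi_k(P),\,f(Q)+\varepsilon_k\xi_k(Q)\big)=O(\varepsilon_kr_k).$$
In both pairs, the difference of the two points divided by $r_k$ tends to $Ax$. This is a regular vector of $K'$ whose normal is a positive multiple of $A^{-T}s$. Lemma 2(c) therefore yields
$$|\langle A^{-1}(\xi_k(Q)-\xi_k(P)),s\rangle|\le o(1)|\xi_k(Q)-\xi_k(P)|+O(r_k)=o(m_k).$$
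This is (7). By Lemma 3, a subsequence of $\tilde\xi_k$ converges locally uniformly to a polynomial map of degree at most two, bounded by $1$. This contradicts (13) and the choice of $\theta$, so (12) holds.

Iterating (12) gives $\operatorname{osc}_{B(p,r)}\xi\le Cr^\alpha$ for $\varepsilon/r_0\le r\le r_0$. Letting $\varepsilon\to0$, we obtain $\|Df(p)-Df(q)\|\le C|p-q|^\alpha$ at the points of differentiability near $0$. As $f$ is Lipschitz, it is $C^{1,\alpha}$ near $0$. Taking $p_k=0$ in (11) gives $Df(0)K=K'$. The same argument applies to $f^{-1}$. □

Call a field *smooth of constant type* if locally $K_p=A(p)K$, where $A$ is a $C^\infty$ family of invertible matrices. No smoothness of $\partial K$ is required. The light cones of smooth time-oriented Lorentzian metrics and the invariant cone fields on homogeneous spaces are of this kind.

**Theorem 3** *If the fields in Theorem 2 are smooth of constant type, then $f$ is a $C^\infty$ diffeomorphism.*

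**Proof.** Choose coordinates with $f(0)=0$ and $Df(0)=I$. Write the fields as $A(p)K$ and $A'(u)K$ with $A(0)=A'(0)=I$. Let $\Pi$ be the orthogonal projection of the matrix space onto $LL(K)^\perp$. By (1), there is a smooth matrix-valued map $\Phi$, defined near $I$, that vanishes on $Aut(K)$ and has $D\Phi(I)=\Pi$. Put
$$\Psi(p,u,P)=\Phi\big(A'(u)^{-1}PA(p)\big).$$
By Theorem 2, $\Psi(p,f,Df)=0$ near $0$. In particular, $f$ is a $C^{1,\alpha}$ weak solution of $\operatorname{div}\Psi(p,f,Df)=0$.

At the origin $\partial_P\Psi=\Pi$. Since $K$ is engaged,
$$\langle\Pi(v\nu^T),v\nu^T\rangle=\|\Pi(v\nu^T)\|^2>0\qquad(v,\nu\neq0).$$
So the Legendre–Hadamard condition holds near $0$. Difference quotients and the interior Schauder estimates for such systems ([5], Chapter 5) give $f\in C^{2,\alpha}$, and then $f\in C^\infty$ by induction. The same applies to $f^{-1}$. □

**Remarks.** Three examples show the limits of Theorem 2. In the last two, $K$ is the Lorentz cone, $n\ge3$, $\ell(x)=\log(1/|x|)$, and we work near $0$.

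(i) *Rank-one relations must be excluded.* If $K$ is not engaged, then $K\cong R_+\times K_1$. Any increasing homeomorphism of the first coordinate gives an order automorphism of the constant field.

(ii) *Continuous fields do not suffice.* Let $f(x)=\ell(x)x$, $K_x=Df(x)^{-1}K$, and $K_0=K$. The field is continuous because $Df/\ell\to I$. The maps $f$ and $f^{-1}$ carry admissible curves to admissible curves after reparametrization. So $f$ is an order isomorphism onto a constant field, but it is not Lipschitz.

(iii) *The exponent $\alpha=1$ fails.* Let $[\cdot,\cdot]$ be the Lorentz form and $Q(x)=2[b,x]x-[x,x]b$ with $b\ne0$. Then $DQ(x)\in LL(K)$. The map $f(x)=x+\ell(x)Q(x)$ is a $C^1$ diffeomorphism whose derivative is not Lipschitz at $0$. However, $E=e^{-\ell DQ}Df$ is continuous and has bounded derivative away from $0$. Hence the field $Df^{-1}K=E^{-1}K$ is Lipschitz.

## 6 The bilinearity rank and the automorphism group of a cone field

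Identity (1) has the following nonlinear counterpart.

**Theorem 4** *Let $M$ be connected and carry a Lipschitz field of engaged cones.*

*(i) Let $\Gamma$ be a locally compact group acting continuously and effectively on $M$ by order automorphisms. Then $\Gamma$ is a Lie group and, for every $p\in M$,*
$$\dim\Gamma\le n+\beta(K_p)+\beta_2(K_p)\le2n+\beta(K_p).$$

*(ii) If $M$ is compact or the field is strongly causal, then the group of all order automorphisms is locally compact in the compact-open topology, so that (i) applies to it.*

We need a continuation estimate, stated in the setting of Section 4.

**Lemma 5** *If $K$ is engaged, there are $c,C,r_0>0$ with the following property. Let $|z|,r\le r_0$ and $|p-z|\le(1+c)r$. Let $g,h$ be maps on $\bar B(z,r)\cup\{p\}$ that move points by at most $cr$ and send pairs with $\rho=0$ to pairs with $\rho=0$. Then*
$$|g(p)-h(p)|\le C\sup_{\bar B(z,r)}|g-h|.$$

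**Proof of the Lemma.** We may assume $|p-z|\ge r$. By compactness of the sphere, it suffices to treat $(p-z)/r$ near a given unit vector $\nu$. By Lemma 1(ii), there are regular vectors $x_1,\dots,x_n$ with independent normals $s_j$, and a sign for each $j$, such that $|\nu\pm x_j|<1$.

By Lemma 2(a) and the intermediate value theorem, there are points $q_j=p\pm rx_j+t_je$ with $\rho(p,q_j)=0$ or $\rho(q_j,p)=0$, according to the sign. Moreover, $t_j/r\to0$ as $r_0\to0$, so $q_j\in B(z,r)$.

Put $\Delta=g-h$. Given $\eta>0$, Lemma 2(c) shows that for small $c$ and $r_0$,
$$|\langle\Delta(q_j)-\Delta(p),s_j\rangle|\le\eta\big(|\Delta(p)|+|\Delta(q_j)|\big).$$
As the $s_j$ form a basis, a small $\eta$ gives $|\Delta(p)|\le C\max_j|\Delta(q_j)|$. □

**Proof of the Theorem.** (i) A locally compact group acting continuously and effectively by $C^1$ transformations on a connected manifold is a Lie group ([13], Chapter V). By Theorem 2, this applies to $\Gamma$.

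We first show that the closed subgroup fixing a given ball pointwise is discrete. Let $g_t$ be a one-parameter subgroup of it, and let $W$ be the interior of the common fixed set of the $g_t$. Suppose that $W$ has a boundary point, and take that point as the origin. Choose $z\in W$ with $|z|<r_0$, and let $B(z,r)$ be the largest ball about $z$ in $W$. By Lemma 5, $g_t$ fixes $B(z,(1+c)r)$ for small $t$, and hence for all $t$. This contradicts the choice of $r$. So $W=M$ and $g_t$ is trivial.

Now take $p$ as the origin and write $K=K_p$. Fix a continuous linear projection $\pi$ from the continuous maps on $\bar B(0,1)$ onto $\mathcal P(K)$. We claim that for some $r>0$ and all $g,h$ near the identity of $\Gamma$,
$$\pi\big((g-h)(r\,\cdot)\big)=0\ \Rightarrow\ g=h\text{ on }B(0,r).\tag{14}$$
Otherwise there are $r_k\downarrow0$ and counterexamples $g_k,h_k$ that move the points of a fixed ball by $o(r_k)$. Put
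$$\xi_k(z)=\frac{(g_k-h_k)(r_kz)}{\sup_{B(0,r_k)}|g_k-h_k|}.$$
By (6) and Lemma 5, the $\xi_k$ are uniformly bounded on $B(0,1+c)$. If $\rho(P,Q)=0$, then $\rho$ also vanishes at $(g_k(P),g_k(Q))$ and at $(h_k(P),h_k(Q))$. Lemma 2(c), applied to these two pairs, gives (7).

By Lemma 3, a subsequence converges uniformly on $\bar B(0,1)$ to some $\xi\in\mathcal P(K)$ of supremum norm one. But $\xi=\pi\xi=0$. This contradiction proves (14).

By (14) and the discreteness above, $g\mapsto\pi(g(r\,\cdot))$ is a continuous injection of a neighborhood of the identity into $\mathcal P(K)$. Invariance of domain and Theorem 1 give the bound.

(ii) A uniform limit of admissible curves of bounded length is admissible after reparametrization, because the cones are convex and vary continuously. So locally $p\le q$ is equivalent to $\rho(p,q)\ge0$. By (6), the order automorphisms form a closed subgroup of the homeomorphism group of $M$.

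If $M$ is compact, the remark after Lemma 4 shows that the automorphisms near the identity, and their inverses, are uniformly Lipschitz. The Arzelà–Ascoli theorem gives local compactness.

Suppose that the field is strongly causal. Near any point, $\le_M$ agrees with the local order. So an automorphism $g$ preserves the sign of $\rho(p,q)$ whenever $p,q,g(p),g(q)$ all lie in a fixed neighborhood of that point.

Let $g_k\to id$ uniformly on a ball $\bar B(z,r)$ as in Lemma 5. At each point of $\bar B(z,(1+c)r)$, the displacement of $g_k$ either exceeds $cr$ or is at most $C\sup_{\bar B(z,r)}|g_k-id|$. By connectedness, the second alternative holds throughout for large $k$. The maximal-ball argument in (i) now shows that convergence to the identity on one ball implies locally uniform convergence on $M$.

Finally, consider a sequence $g_k$ such that $g_k$ and $g_k^{-1}$ are sufficiently close to the identity on a fixed closed ball. By the remark after Lemma 4, we may assume that $g_k$ and $g_k^{-1}$ are uniformly Lipschitz and converge uniformly on a smaller ball. Then $g_k^{-1}g_l$ and $g_kg_l^{-1}$ tend to the identity on a ball as $k,l\to\infty$, and hence locally uniformly on $M$. The homeomorphism group is Polish, and so complete in its two-sided uniformity. Therefore $g_k$ converges, and the identity has a compact neighborhood. □

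**Remarks.** Since Theorem 4(i) holds at every point, a computation for a single cone restricts the symmetries of the whole field.

Suppose that one $K_p$ is polyhedral. By Theorem 1 of [6], its extreme vectors are common eigenvectors of $LL(K_p)$. Hence $\beta_2(K_p)=0$ and $\dim\Gamma\le n+\beta(K_p)$. If this cone is also irreducible, Lemma 1 of [6] gives $\dim\Gamma\le n+1$.

Suppose that one $K_p$ is the cone of completely positive $m\times m$ matrices, $m\ge2$. Its Lyapunov-like transformations are $X\mapsto DX+XD$ with $D$ diagonal [6]. They have a common basis of eigenvectors, so $\dim\Gamma\le n+m$. This bound and the polyhedral bounds are attained by the affine automorphisms of the constant field on $R^n$.

In general, Orlitzky's inequality $\beta(K)\le(n^2-n+2)/2$ [15] gives $\dim\Gamma\le(n+1)(n+2)/2$. This is attained by the conformal group of the Lorentzian product $S^1\times S^{n-1}$.

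For groups of diffeomorphisms preserving a smooth field of constant type, bounds of this form belong to the classical theory of $G$-structures of finite type [9]. Theorem 4 assumes neither differentiability of the maps nor smoothness or constant type of the field.
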